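# Exact Passive-Aggressive Ranking with Many Ranks: Limit Shape of the Thresholds and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what the exact passive-aggressive (PA) ranking algorithms of Manwani and Chandra do when a real-valued target is not binned, so that the number of ranks $K$ is large. For inputs of norm bounded below, we show that during the first $T=o(K)$ trials the thresholds do not depend on the inputs to leading order. For i.i.d. labels they spread like $T^{1/3}$ and converge, after rescaling, to a deterministic shape fixed by the label distribution. For uniform labels the limit is the parabolic density $\frac34(1-z^2)$, whatever the true thresholds are. In this regime PA fails to learn even a noiseless linear target. For uniform labels we also prove a mistake bound that is informative after order $K$ trials, where the earlier bound needs order $K^3$. Rescaling the inputs removes the delay and gives normalized error $O(T^{-1/3}+1/K)$. We show that no choice of inputs improves the rate $T^{-1/3}$.

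**Index Terms.** Ranking, passive-aggressive, interval labels, limit shape, mistake bounds.

## I. Introduction

A threshold ranker assigns one of $K$ ordered labels by comparing a linear score with $K-1$ thresholds. The thresholds are learned so that the ranker can adapt to an unknown monotone relation between score and label. PRank [2] learns such rankers online, and PRIL [3] extends it to interval labels. Manwani and Chandra [1] derived three exact updates, PA, PA-I and PA-II, from the passive-aggressive principle [4].

These algorithms have been studied with few ranks in mind. In [1], house values between 14999 and 500001 are binned into five classes before 7000 trials are run. The known guarantees also need $K$ to be small. If every rank occurs as an exact label, a unit margin forces consecutive thresholds to be $2$ apart, so the comparator has squared norm $\Omega(K^3)$. For inputs of fixed size, the ideal-case bounds of [1]–[3] on the total absolute error are then at least of order $K^4$. They beat the trivial bound $KT$ only after order $K^3$ trials. The bound of [5], for a model with more parameters, saves one factor of $K$.

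In this paper, we ask what exact PA does if the binning is omitted. Our starting point is a step in the order-preservation proof of [1]: all thresholds moved on one side of the label land on a single value. The update therefore sweeps mass along the line.

When such a sweep preserves the mean, it is the balayage step of Chacon and Walsh [7]. It is also the "extreme move" that Paterson et al. [6] used to bound the overhang of a stack of blocks. They proved that $T$ moves spread a point mass to standard deviation $O(T^{1/3})$. We find the limit shape for the random moves that PA makes. The same parabolic law arises for hipster random walks [8], where the distribution obeys a deterministic recursion. The exponent $1/3$ also appears in a teacher-student analysis of softmax classifiers [9]. To our knowledge, no limit theorem of this kind was known for an online ranker.

Our contributions are the following.

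a. For all three variants and arbitrary interval labels, we show that the thresholds stay close to a process that never sees the inputs (Theorem 1).

b. For i.i.d. labels, we find the limit shape of the thresholds of PA, PA-II, and PA-I with $C\ge2$ (Theorem 2). It follows that these algorithms generally have nonvanishing error when $T=o(K)$.

c. For uniform labels, we show that PA has normalized error $\Omega(T^{-1/3})$ for order $K^3$ trials, whatever the inputs are (Theorem 3).

d. We prove an upper bound in the ideal case (Theorem 4). It shows that the scale $K$ in (b) is sharp, and that rescaled inputs attain the rate in (c).

Section II recalls the updates. Section III treats the growth of the thresholds and Section IV their limit shape. Section V gives the mistake bounds, and Section VI concludes. The longest proof is in the Appendix.

## II. Learning to Rank with Exact PA Updates

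Let $n=K-1\ge1$. A ranker $\mathbf v=(\mathbf w,\theta)$ with $\theta_1\le\dots\le\theta_n$ predicts $\min\{i:\mathbf w\cdot\mathbf x<\theta_i\}$, where $\theta_K=\infty$. We start from $\mathbf v^0=0$. At trial $t$, the ranker $\mathbf v^{t-1}$ predicts $\hat y^t$ on $\mathbf x^t$ and receives an interval $[y_l^t,y_r^t]$ containing the true label $y^t$. We measure error by
$$e_t=\frac{|\hat y^t-y^t|}{n},\qquad \bar L_T=\frac1T\sum_{t=1}^T\mathbb E\,e_t .$$

Call threshold $i$ *left* if $i<y_l^t$ and *right* if $i\ge y_r^t$. PA minimizes half the squared Euclidean distance to $\mathbf v^{t-1}$, subject to $\mathbf w\cdot\mathbf x^t-\theta_i\ge1$ for left thresholds and $\mathbf w\cdot\mathbf x^t-\theta_i\le-1$ for right thresholds. PA-I and PA-II allow slacks $\xi_i\ge0$ at costs $C\sum\xi_i$ and $C\sum\xi_i^2$.

Once the new score $z=\mathbf w^t\cdot\mathbf x^t$ is fixed, the problem separates over the thresholds. This gives $\theta^t=\Gamma_z\theta^{t-1}$, where
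$$(\Gamma_z\theta)_i=\begin{cases}\theta_i-\phi(1+\theta_i-z),& i\text{ left},\\ \theta_i+\phi(1+z-\theta_i),& i\text{ right},\\ \theta_i,&\text{otherwise.}\end{cases}\tag{1}$$
Here $\phi(r)$ is $r_+$ for PA, $\min(C,r_+)$ for PA-I, and $\frac{2C}{1+2C}r_+$ for PA-II. The KKT conditions give
$$\mathbf w^t=\mathbf w^{t-1}+n\alpha_t\mathbf x^t,\qquad \alpha_t=\frac1n\sum_i(\theta_i^{t-1}-\theta_i^t).\tag{2}$$
Each map in (1) is nondecreasing in $z$, and is nondecreasing and 1-Lipschitz in $\theta_i$. Left thresholds can only fall and right ones can only rise. So the order is preserved, as shown in [1].

We identify $\theta$ with the step function equal to $\theta_i$ on $(\frac{i-1}n,\frac in]$, and write $\|\cdot\|_p$ for the $L^p[0,1]$ norm. The *mass* of a set of thresholds is its size divided by $n$. The *profile* of $\theta$ is the concave function $H(s)=-\int_0^s\theta$. We also put $\|\mathbf v\|_*^2=\|\mathbf w\|^2/n+\|\theta\|_2^2$, which is the squared Euclidean norm divided by $n$.

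Let $\delta_t=\theta^t-\theta^{t-1}$. A left threshold that moves stays at or above $z-1$, and a right one stays at or below $z+1$. Thus
$$\int(\theta^t-z)\,\delta_t\le\|\delta_t\|_1 .\tag{3}$$
By (2), the left side equals $\langle\mathbf v^t,\mathbf v^t-\mathbf v^{t-1}\rangle_*$. Hence
$$\|\mathbf v^t\|_*^2-\|\mathbf v^{t-1}\|_*^2+n\alpha_t^2\|\mathbf x^t\|^2\le g_t:=2\|\delta_t\|_1-\|\delta_t\|_2^2 .\tag{4}$$

## III. Growth of the Thresholds

Call $z$ *balancing* if $\int\Gamma_z\theta=\int\theta$. Such a $z$ exists by the intermediate value theorem. By monotonicity in $z$, all balancing values give the same $\Gamma_z\theta$. The *input-free process* $\bar\theta^t$ starts at $0$ and applies (1) with a balancing $z$ at each trial. It depends only on the label intervals.

**Lemma 1.** *Let $f\ge0$ be Lipschitz on an interval, with values $0$ and $h$ at the two ends. Then, for every $\lambda>0$,*
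$$2h-\int f'^2\le\frac2{3\lambda}+\lambda\int f .$$

*Proof.* We have $\int(f'^2+\lambda f)\ge2\sqrt\lambda\int|f'|\sqrt f\ge\frac43\sqrt\lambda\,h^{3/2}\ge2h-\frac2{3\lambda}$. ∎

**Theorem 1 (Independence from the Inputs).** *Run PA, PA-I or PA-II on any sequence of examples with*
$$\varepsilon:=\frac1n\sum_{t=1}^T\|\mathbf x^t\|^{-2}\le1 .$$
*Then $\|\theta^T\|_2\le2T^{1/3}$ and*
$$\|\theta^T-\bar\theta^T\|_1\le2\sqrt\varepsilon\,T^{1/3}.$$
*Also, $\|\bar\theta^T\|_2\le2T^{1/3}$ for every label sequence.*

The first half of the proof adapts the comparison of spread and second moment in [6] to moves that change the mean. The second half uses the argument of Crandall and Tartar [14].

*Proof.* Let $D_t=H^t-H^{t-1}$, so that $D_t'=-\delta_t$. This function rises from $0$ over the left thresholds, is then constant, and falls to $\alpha_t$ over the right thresholds. Apply Lemma 1 to $D_t$ on the left part and to $D_t-\alpha_t$ on the right part. We get
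$$g_t\le\frac4{3\lambda}+\lambda\Big(\int_0^1D_t+|\alpha_t|\Big).$$
Put $S=\sum_tn\alpha_t^2\|\mathbf x^t\|^2$ and $Z^2=\|\theta^T\|_2^2+S$. By the Cauchy–Schwarz inequality,
$$\sum_t\int D_t=-\int_0^1(1-s)\theta^T(s)\,ds\le\frac{\|\theta^T\|_2}{\sqrt3},\qquad\sum_t|\alpha_t|\le\sqrt{\varepsilon S}.$$
Summing (4) therefore gives $Z^2\le\frac{4T}{3\lambda}+\frac2{\sqrt3}\lambda Z$. Optimizing over $\lambda$ gives $Z^3\le\frac{32}{3\sqrt3}T\le8T$. Thus $\|\theta^T\|_2\le2T^{1/3}$ and $\sum_t|\alpha_t|\le2\sqrt\varepsilon\,T^{1/3}$. The same computation with $\alpha_t=0$ and $\mathbf w=0$ bounds $\bar\theta^T$.

If $z\le z'$, then $(\Gamma_z\theta-\Gamma_{z'}\theta')_+\le(\theta-\theta')_+$ pointwise. Apply this to the two processes, taking first the one with the smaller score. The integral of their difference changes by $\pm\alpha_t$. Using $|f|=2f_+-f$, we obtain
$$\|\theta^t-\bar\theta^t\|_1\le\|\theta^{t-1}-\bar\theta^{t-1}\|_1+|\alpha_t|.$$
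Summing over $t$ finishes the proof. ∎

## IV. Limit Shape of the Thresholds

This section covers PA and PA-I with $C\ge2$, for which we set $\gamma=1$. It also covers PA-II with any $C>0$, for which we set $\gamma=\frac{2C}{1+2C}$.

### A. The Update as a Concave Envelope

Let $H$ be a concave Lipschitz function on $[0,1]$. We also allow a concave function on $\mathbb R$ that equals a strictly concave quadratic outside a compact set. Write $\operatorname{cav}$ for the least concave majorant on the domain. For $\eta$ in the domain, define
$$A_\eta H=\operatorname{cav}\big(H+|\cdot-\eta|\big)-|\cdot-\eta|,\qquad P_\eta H=(1-\gamma)H+\gamma A_\eta H .$$
The definition gives the following properties.

- **(P1)** $P_\eta H$ is concave and $P_\eta H\ge H$.
- **(P2)** $P_\eta$ is monotone and commutes with adding affine functions. Hence it is nonexpansive in the supremum norm.
- **(P3)** $\|P_\eta H-P_{\eta'}H\|_\infty\le2|\eta-\eta'|$. On $[0,1]$, we also have $P_\eta H\le H+P_\eta0\le H+\frac12$.

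**Lemma 2.** *Let $\theta=-H'$. Regard the points $s<\eta$ as left and the points $s>\eta$ as right. Then $-(P_\eta H)'=\Gamma_z\theta$ for some $z$ with $\int(\Gamma_z\theta-\theta)=0$, and no value moves by more than $2$.*

*Proof.* The function $f=H+|\cdot-\eta|$ is concave on each side of $\eta$. If it is concave throughout, then $\theta$ jumps by at least $2$ at $\eta$, or one side is empty. In either case some $z$ moves nothing.

Otherwise $\operatorname{cav}f$ replaces $f$ around $\eta$ by a chord, whose slope we call $-z$. Its derivative is $\max(f',-z)$ on the left and $\min(f',-z)$ on the right. So $-(A_\eta H)'$ equals $\min(\theta,z-1)$ on the left and $\max(\theta,z+1)$ on the right. This is the PA update. It is balanced because the chord meets $f$ at both ends.

Since $z-1<\theta(\eta-)\le\theta(\eta+)<z+1$, no value moves by more than $2$. Therefore PA-I with $C\ge2$ makes the same move, and PA-II makes $\gamma$ times this move. ∎

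### B. The Limit Shape

Let $p$ be a continuous positive probability density on $[0,1]$. The Appendix constructs a constant $\kappa\in[\gamma/3,\,4/3]$ that depends only on $\gamma$. Let $G\in C[0,1]\cap C^2(0,1)$ be positive on $(0,1)$ and solve
$$G''=-\sqrt{3\kappa p/G},\qquad G(0)=G(1)=0 .\tag{5}$$
Such a solution exists. Indeed, by [15], the equation $G''+\varphi G^{-a}=0$ has a positive solution with zero boundary values whenever $a>0$, $\varphi$ is positive and continuous on $(0,1)$, and $\int_0^1s(1-s)\varphi(s)\,ds<\infty$. Uniqueness follows from the next lemma, which is proved in the Appendix.

**Lemma 3.** *If $U_1,U_2,\dots$ are i.i.d. with density $p$, then $T^{-1/3}P_{U_T}\cdots P_{U_1}0\to G$ uniformly on $[0,1]$, in probability.*

**Theorem 2 (Limit Shape).** *Let $y^t=\lceil KU_t\rceil$, where the $U_t$ are i.i.d. with density $p$. The inputs and the intervals containing the labels are arbitrary, and may depend on all the labels. Let $T\to\infty$ with $K=K_T$, and suppose that, in probability,*
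$$\frac1K\sum_{t=1}^T\|\mathbf x^t\|^{-2}\to0,\qquad\frac1{KT^{1/3}}\sum_{t=1}^T(y_r^t-y_l^t+1)\to0 .\tag{6}$$
*Then $T^{-1/3}\theta^T\to-G'$ uniformly on compact subsets of $(0,1)$, in probability.*

For example, (6) holds if the input norms are bounded below, $T=o(K)$, and the intervals have maximum width $o(KT^{-2/3})$.

*Proof.* By Theorem 1, the profiles satisfy $T^{-1/3}\|H^T-\bar H^T\|_\infty\to0$ in probability.

Fix a trial and put $l=(y_l^t-1)/n$ and $r=(y_r^t-1)/n$. Start with the balanced move of Lemma 2 at $\eta=l$. Freezing the thresholds in $(l,r)$ changes the result by at most $2(r-l)$ in $L^1$. Adjusting $z$ to restore the balance moves all thresholds in one direction, so it costs at most $2(r-l)$ more. Also $|U_t-l|\le r-l+1/K$. By (P3),
$$\|\bar H^t-P_{U_t}\bar H^{t-1}\|_\infty\le6(y_r^t-y_l^t+1)/n .$$
By (P2) these errors at most add. Lemma 3 and (6) now give $T^{-1/3}H^T\to G$ uniformly, in probability. When concave functions converge to a $C^1$ function, their derivatives converge locally uniformly. ∎

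**Corollary 1 (Uniform Labels).** *If $p=1$ in Theorem 2, the empirical distribution of the numbers $\theta_i^T/(9\kappa T)^{1/3}$ converges weakly, in probability, to the density $\frac34(1-z^2)$ on $[-1,1]$.*

*Proof.* Put $z=-G'(s)$. By (5), $z^2+4\sqrt{3\kappa G}$ is a constant $z_0^2$. So $z$ runs from $-z_0$ to $z_0$, and
$$\frac{ds}{dz}=\sqrt{\frac G{3\kappa}}=\frac{z_0^2-z^2}{12\kappa}.$$
This integrates to $1$, which gives $z_0^3=9\kappa$. ∎

Thus the algorithm imposes its own relation between score and label. It can succeed in this regime only if the data happen to follow that relation.

**Corollary 2 (Persistent Error).** *Let $(\mathbf x^t,U_t)$ be i.i.d. copies of a fixed pair $(\mathbf x,U)$, where $\mathbf x\in\mathbb R^d$, $\mathbb E\|\mathbf x\|^{-2}<\infty$, and $U$ has density $p$. Use the exact labels $\lceil KU_t\rceil$. Suppose that no $\mathbf w$ satisfies $\mathbf w\cdot\mathbf x=-G'(U)$ almost surely. Then there is $e_*>0$ such that $\liminf\bar L_T\ge e_*$ whenever $T\to\infty$ and $T/K\to0$.*

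*Proof.* Let $\Phi$ be the continuous distribution function inverse to $-G'$, and put $e_*=\inf_{\mathbf w}\mathbb E|\Phi(\mathbf w\cdot\mathbf x)-U|$. If $e_*=0$, then $\mathbf w_k\cdot\mathbf x\to-G'(U)$ in probability for some sequence $\mathbf w_k$. A finite-dimensional space of random variables is closed under such limits, so this contradicts the hypothesis.

The normalized prediction $(\hat y-1)/n$ is the mass of thresholds at or below the score. By Theorem 2, after trial $t$ it differs from $\Phi(t^{-1/3}\mathbf w^t\cdot\mathbf x)$ by a quantity that tends to $0$ in probability, uniformly in $\mathbf x$. The next example is independent of $\mathbf w^t$. Hence $\liminf\mathbb Ee_{t+1}\ge e_*$ along every sequence with $t\to\infty$ and $t/K\to0$. Now average over $\sqrt T\le t<T$. ∎

## V. Mistake Bound Analysis

In this section we consider PA with exact labels. Each $y^t$ is uniform on $\{1,\dots,K\}$ and independent of the earlier examples. The input $\mathbf x^t$ may depend on $y^t$ and on the past. We write $\mathbb E_t$ for expectation given the first $t-1$ trials, and $c_1,c_2,\dots$ for positive absolute constants.

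A threshold is *wrong* if it is left and above the old score $\mathbf w^{t-1}\cdot\mathbf x^t$, or right and at or below it. The wrong thresholds have mass $e_t$.

For an integer $\ell\ge1$, an *$\ell$-cell* at trial $t$ is a set $J=\{i:\theta_i^{t-1}\in[k\ell,(k+1)\ell)\}$ with $k\in\mathbb Z$. Let $m_J$ be its mass, and let $Q_t=\sum m_J^2$, summed over the 1-cells.

A *run* is a set of consecutive indices that ends at $y^t-1$ or begins at $y^t$. Let $W_t(\ell)$ be the largest mass of a run for which at least half of the values $\theta_i^{t-1}$ lie in one closed interval of length $\ell$.

**Lemma 4.** *The following bounds hold.*

1. $\mathbb E_tW_t(\ell)\le36\,\ell\,Q_t$.
2. $Q_t\le32\,\mathbb E_t\|\delta_t\|_2^2+1/n$.
3. $Q_t\ge1/(8\|\theta^{t-1}\|_2+4)$.

*Proof.* 1) The values in an interval of length $\ell$ belong to at most two $\ell$-cells. So the maximizing run meets an $\ell$-cell $J$ and has size at most $4|J|$. For a given $J$, this confines $y^t$ to at most $9|J|$ labels. Thus $\mathbb E_tW_t(\ell)\le36\sum_Jm_J^2$, summed over the $\ell$-cells. The last sum is at most $\ell Q_t$.

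2) Take a 1-cell with $N$ thresholds in $[k,k+1)$. Suppose the label makes $j$ of them left, where $1\le j<N$. If $z\le k+\frac12$, all the left ones move by at least $\frac12$. Otherwise all the right ones do. So $\|\delta_t\|_2^2\ge\min(j,N-j)/(4n)$. Since $\sum_j\min(j,N-j)\ge(N^2-N)/4$, we get
$$\mathbb E_t\|\delta_t\|_2^2\ge\frac n{16K}\Big(Q_t-\frac1n\Big)\ge\frac1{32}\Big(Q_t-\frac1n\Big).$$

3) Let $b=\|\theta^{t-1}\|_2$. At least $\frac34$ of the mass lies in $[-2b,2b]$, and hence in at most $4b+2$ cells. Apply the Cauchy–Schwarz inequality. ∎

We first consider the general case, with no further assumption on the inputs.

**Theorem 3 (Lower Bound for PA in the General Case).** *For all $K$, $T$ and inputs,*
$$\bar L_T\ge c_1T^{-1/3}-\frac1n-\frac1T .$$

In particular, over a long enough run the expected total absolute error is $\Omega(K^3)$. This holds for every feature map, even one that reveals the label.

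*Proof.* Put $X=T\bar L_T+T/n+1$. We must show that $X\ge c_1T^{2/3}$, and may assume $T\ge2$.

*Step 1: growth requires errors or crowded cells.* Since $2|d|-d^2\le1$, the quantity $g_t$ is at most the mass of the thresholds that move. The left thresholds that move form a run, and their old values exceed $z-1$.

If $z$ is at least the old score, each of them is wrong or lies within $1$ below the old score. If $z$ is below the old score, then $\alpha_t<0$, so some right threshold moves. In that case the whole run lies in $[z-1,z+1]$. In both cases its mass is at most $2e_t+W_t(2)$.

The right side is symmetric. By (4) and Lemma 4,
$$\mathbb E\|\theta^t\|_2^2\le\sum_{j\le t}\big(4\,\mathbb Ee_j+144\,\mathbb EQ_j\big).\tag{7}$$

*Step 2: crowded cells cause later errors.* Fix $t\le T/2$ and a 1-cell $J$ at trial $t$, of size $N\ge16$ and mass $m\ge2048/T$. Call a label $y$ *inner* if $y-1,y\in J$. Consider the first two inner labels from trial $t$ onward, extending the sequence beyond $T$ if necessary. Any other label applies one 1-Lipschitz map to all of $J$. It therefore keeps the range of values in $J$ below $1$ and preserves ties.

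With probability at least $\frac14$, the first inner label has at least $N/4$ members of $J$ on each side. If $z-1\le\min_J\theta$ at that trial, all left members become $z-1$. Otherwise all right members become $z+1$. Either way, at least $N/4$ consecutive thresholds become tied.

With conditional probability at least $\frac1{16}$, the second inner label has at least $N/16$ of these tied thresholds on each side. Those on one side are then all wrong. So $e_{t'}\ge m/16$, where $t'$ is the trial of that label.

An inner label has probability $(N-1)/K\ge m/4$. By Markov's inequality, $t'-t>1024/m$ with probability at most $\frac1{128}$. Hence, with probability at least $\frac1{64}-\frac1{128}$, there is a trial $t'\in(t,T]$ whose label is inner for $J$ and which satisfies
$$m\le\min\{16e_{t'},\ 1024/(t'-t)\}.$$
In that event, charge $m^2$ to $t'$. For given $t$ and $t'$, at most one cell makes a charge. The total charge to $t'$ is therefore at most
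$$\sum_{k\ge1}\min(16e_{t'},1024/k)^2\le2^{15}e_{t'}.$$
The remaining cells contribute at most $16/n+2048/T$ to $Q_t$. Thus
$$\sum_{t\le T/2}\mathbb EQ_t\le2^{22}X.\tag{8}$$

*Step 3.* By (7) and (8), $\mathbb E\|\theta^t\|_2^2\le c_2X$ for $t\le T/2$. Lemma 4 and Jensen's inequality give $\mathbb EQ_t\ge c_3X^{-1/2}$ for these $t$. Substituting this in (8) gives $X^{3/2}\ge c_4T$. ∎

We now consider the ideal case. We assume that the true thresholds are spread out, but we do not assume a margin.

**Theorem 4 (Mistake Bound of PA in the Ideal Case).** *Let $\|\mathbf x^t\|\le R$ and $\rho=nR^2$. Suppose a fixed ranker $(\mathbf u,b)$ predicts every $y^t$ correctly, where $b_{i+1}-b_i\ge1/n$, $|b_i|\le B$ and $R\|\mathbf u\|\le B$. Then*
$$\bar L_T\le c_5\left[\Big(\frac{B^2(\rho+\rho^{-1})}T\Big)^{1/3}+\frac{(1+\rho)^{1/3}}n\right].$$

*Proof.* We begin with the usual projection argument, as in [4]. Let $\mathbf v^*=\lambda(\mathbf u,b)$ with $\lambda>0$. Then $\|\mathbf v^*\|_*^2\le\lambda^2M$, where $M=B^2(1+\rho^{-1})$. To make $\mathbf v^*$ feasible at a given trial, it suffices to move at most $2n/\lambda+1$ thresholds by at most $1$ each. So its distance from the feasible set is at most $d_*$, where $d_*^2=2/\lambda+1/n$.

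Let $d_t=\|\mathbf v^t-\mathbf v^{t-1}\|_*$. Since PA is a projection onto a convex set,
$$\|\mathbf v^{t-1}-\mathbf v^*\|_*^2-\|\mathbf v^t-\mathbf v^*\|_*^2\ge d_t^2-2d_td_*\ge\tfrac12d_t^2-2d_*^2 .$$
Summing with $\lambda=(T/M)^{1/3}$ gives
$$\sum_{t=1}^Td_t^2\le10M^{1/3}T^{2/3}+4T/n .\tag{9}$$

The old and new scores differ by at most $\sqrt\rho\,d_t$. The wrong thresholds form a run. Each of them either lies between the two scores or moves by at least $1$. Those of the second kind have mass at most $d_t^2$.

So if the scores differ by at most $\ell$, then $e_t\le2d_t^2+W_t(\ell)$. Otherwise $e_t\le1\le\rho d_t^2/\ell^2$. Parts 1 and 2 of Lemma 4 now give
$$\mathbb Ee_t\le\big(\rho/\ell^2+2+1152\,\ell\big)\,\mathbb Ed_t^2+36\,\ell/n .$$
Take $\ell=\lceil\rho^{1/3}\rceil$, sum over $t$, and use (9) together with $(1+\rho)(1+\rho^{-1})\le2(\rho+\rho^{-1})$. ∎

**Corollary 3 (Sharp Time Scale and Sharp Rate).**

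1. *Let $\mathbf x^t=(1,U_t)$ and $y^t=\lceil KU_t\rceil$, with the $U_t$ i.i.d. uniform on $[0,1]$. Let $K,T\to\infty$. Then $\bar L_T$ stays bounded away from $0$ if $T/K\to0$, and tends to $0$ if $T/K\to\infty$.*
2. *In the setting of Theorem 4, rescale the inputs so that $R=n^{-1/2}$. Then $\bar L_T=\Theta(T^{-1/3})$ for $c_6\le T\le c_7K^3$, with constants depending only on $B$.*

*Proof.* 1) By (5), $G'$ is not affine, so Corollary 2 applies. Theorem 4 applies with $\mathbf u=(0,2)$, $b_i=2i/K$, $R=\sqrt2$ and $B=3$.

2) Rescaling leaves $B$ unchanged and makes $\rho=1$. Combine Theorems 3 and 4. ∎

## VI. Conclusions

We have described what exact PA ranking does when the ranks are finely divided. The mean of the thresholds is then expensive to move, so the updates become nearly mean-preserving sweeps driven by the labels. For $o(K)$ trials these sweeps produce a shape that does not depend on the inputs.

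For uniform labels, dividing the inputs by $R\sqrt{K-1}$ removes this delay. The remaining rate $T^{-1/3}$ is caused by the merging of thresholds, and no feature map improves it. This lower bound concerns PA only, and not other learners.

We have not determined the exact value of $\kappa$. The limit shape for PA-I with $C<2$ is also open, although Theorem 1 covers that case. No simulations are reported here.

## Appendix: Proof of Lemma 3

We first find the speed at which random updates raise a parabola, and then compare the profile locally with parabolas. Calder and Smart [10] use this plan for convex hull peeling. Our comparison follows the ideas of Barles and Souganidis [11] and Evans [12]. The martingale formula below is related to the maximal variation problem of Mertens and Zamir [13].

### A. Growth from a Parabola

Let $q(s)=-s^2/2$ on $\mathbb R$. Let $F$ be a finite set of points, each with a location $\eta$ and a distinct time. Let $P_F$ apply the operators $P_\eta$ in time order, and put $\omega_F=P_Fq-q$. By (P1) and (P2), $\omega_F$ is nonnegative and increases with $F$. If $\sigma F$ denotes $F$ with its locations multiplied by $\sigma>0$, a change of variables gives
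$$P_F(\sigma q)(s)=\sigma q(s)+\sigma^{-1}\omega_{\sigma F}(\sigma s).\tag{10}$$

Take a Poisson process of unit intensity on $\mathbb R\times(0,\infty)$. Let $\omega^N(\tau,s)=\omega_F(s)$, where $F$ consists of its points in $[-N,N]\times(0,\tau]$. Let $\omega=\sup_N\omega^N$. A translate of $q$ differs from $q$ by an affine function, so the law of $\omega(\tau,s)$ does not depend on $s$.

**Lemma 5.** *As $\tau\to\infty$, $\omega(\tau,0)/\tau$ converges in $L^2$ to a constant $\kappa\in[\gamma/3,\,4/3]$.*

*Proof.* Put $a(\tau)=\mathbb E\,\omega(\tau,0)$.

*Step 1: upper bound.* One update adds a compactly supported function $D$ that rises from $0$ to a height $h$ and falls back. By Lemma 2 and (3), the new profile satisfies $\int H'D'\le2h$. Also $\int sD'=-\int D$. By Lemma 1 with $\lambda=1$, the quantity $\int(\omega_F')^2$ therefore increases by at most
$$4h-\int D'^2-2\int D\le\frac43-\int D .$$
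Summing over the updates gives $\int\omega_F\le\frac43|F|$.

For $|s|\le N-M$, monotonicity and translation invariance give $\mathbb E\omega^N(\tau,s)\ge\mathbb E\omega^M(\tau,0)$. Thus $2(N-M)\,\mathbb E\omega^M(\tau,0)\le\frac83N\tau$. Letting $N\to\infty$ and then $M\to\infty$ gives $a(\tau)\le\frac43\tau$.

*Step 2: a martingale formula.* By the definition of $\operatorname{cav}$,
$$P_\eta H(s)=\max\ \mathsf E\big[H(Y)+|Y-\eta|-|s-\eta|\big].$$
The maximum is over finitely valued $Y$ of mean $s$ that equal $s$ with probability at least $1-\gamma$. Here $\mathsf E$ averages over $Y$ only. If $F$ has locations $\eta_1,\dots,\eta_m$ in time order, iteration gives
$$P_FH(0)=\max\Big\{\mathsf EH(Y_0)+\sum_{k=1}^mr_k\Big\},\qquad r_k=\mathsf E\big[|Y_{k-1}-\eta_k|-|Y_k-\eta_k|\big].\tag{11}$$
This maximum is over martingales $0=Y_m,Y_{m-1},\dots,Y_0$ with steps of the above kind. By orthogonality of the increments,
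$$\sum_kr_k^2\le\mathsf EY_0^2 .\tag{12}$$

*Step 3: convergence of the mean.* Suppose every point of $F_1$ precedes every point of $F_2$. Let $Y$ be optimal for $F_2$ and $H=q$. Applying (11) with $H=q+\omega_{F_1}$ gives
$$\omega_{F_1\cup F_2}(0)\ge\omega_{F_2}(0)+\mathsf E\,\omega_{F_1}(Y_0).$$
Take $F_1$ and $F_2$ from the Poisson process in two consecutive time intervals. Average over $F_1$ and let its spatial window grow, then do the same for $F_2$. We obtain $a(\tau_1+\tau_2)\ge a(\tau_1)+a(\tau_2)$. By Fekete's lemma, $a(\tau)/\tau\to\kappa:=\sup_\tau a(\tau)/\tau\le\frac43$.

A single point at $\eta$ gives $\omega_F(0)=\frac\gamma2(1-|\eta|)_+^2$. Considering the event that $[-1,1]\times(0,\tau]$ contains exactly one point gives $a(\tau)\ge\frac\gamma3\tau e^{-2\tau}$. So $\kappa\ge\gamma/3$.

*Step 4: variance.* Let $Y$ be optimal for $F$ and $q$. Deleting point $k$ replaces $P_{\eta_k}$ by the identity. Use the same martingale, applying Jensen's inequality to the concave profile at that step. This gives
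$$0\le\omega_F(0)-\omega_{F\setminus\{k\}}(0)\le r_k .$$
Using $Y$ in (11) with $H=q/2$ gives
$$P_F(q/2)(0)\ge\omega_F(0)+\tfrac14\mathsf EY_0^2\ge\tfrac14\mathsf EY_0^2 .$$
For the Poisson points in $[-N,N]\times(0,\tau]$, equation (10) shows that the left side has mean at most $2a(2\tau)\le\frac{16}3\tau$.

The Poincaré inequality and the Mecke equation [16] state that a square-integrable function $f$ of a finite Poisson process $F$ satisfies
$$\operatorname{Var}f(F)\le\mathbb E\sum_{k\in F}\big(f(F)-f(F\setminus\{k\})\big)^2 .$$
This applies here, because (11) and (12) give $\omega_F(0)\le|F|/2$. Together with (12), it yields $\operatorname{Var}\omega^N(\tau,0)\le\frac{64}3\tau$. The means converge as $N\to\infty$, so Fatou's lemma gives the same bound for $\omega(\tau,0)$. ∎

### B. Local Comparison

**Lemma 6.** *Let $H$ and $V$ be concave functions as in Section IV-A whose domains contain a compact interval $I$. Suppose that $H\le V$ on $I$, and that $A_\eta H\le V$ at the endpoints of $I$. Then, on $I$, we have $P_\eta H\le P_\eta V$ if $\eta\in I$, and $P_\eta H\le V$ if $\eta\notin I$.*

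*Proof.* Put $W=A_\eta V$ in the first case and $W=V$ in the second. Then $W\ge V$, and $W+|\cdot-\eta|$ is concave on $I$.

A point of $I$ where $A_\eta H>H$ lies in a subinterval of $I$ on which $A_\eta H+|\cdot-\eta|$ is affine. We can choose it so that each end is an endpoint of $I$ or a point where $A_\eta H=H$. Then $A_\eta H\le W$ at both ends, and hence between them. So $A_\eta H\le W$ on $I$. Average this inequality with $H\le V$. ∎

### C. Convergence to $G$

*Step 1: the processes.* Take a Poisson process of intensity $T$ on $\mathbb R\times(0,2]\times(0,\infty)$, whose coordinates are a location $\eta$, a time and a mark. Let
$$h_T(\tau,\cdot)=T^{-1/3}P_F0\quad\text{on }[0,1],$$
where $F$ consists of the points with $\eta\in[0,1]$, time at most $\tau$, and mark at most $p(\eta)$. Their locations are i.i.d. with density $p$. Their number $n_T(\tau)$ satisfies $n_T(\tau)/T\to\tau$ in probability.

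It suffices to prove that $h_T(\tau,s)\to\tau^{1/3}G(s)$ uniformly, in probability. Indeed, for each $\epsilon>0$, with probability tending to one the $T$th point arrives between times $1-\epsilon$ and $1+\epsilon$, and $h_T$ is nondecreasing in time.

The bound on $\bar\theta^T$ in Theorem 1 holds for arbitrary real cut points, with the same proof. Since $h_T$ vanishes at $s=0$ and $s=1$,
$$0\le h_T(\tau,s)\le2\big(n_T(\tau)/T\big)^{1/3}\sqrt{\min(s,1-s)} .\tag{13}$$

For rationals $\sigma,\nu>0$ and $\tau_0\in(0,2)$, define on $\mathbb R$
$$V_T(\tau,\cdot)=T^{-1/3}P_F(T^{1/3}\sigma q).$$
Now $F$ consists of the points with $|\eta|\le N_T$, time in $(\tau_0,\tau]$, and mark at most $\nu$. For $N_T=\infty$, equation (10) shows that $V_T(\tau,s)-\sigma q(s)$ has the law of
$$\frac{\omega\big(T^{2/3}\nu(\tau-\tau_0)/\sigma,\ 0\big)}{\sigma T^{2/3}} .$$
By Lemma 5, in probability,
$$V_T(\tau,s)\to\sigma q(s)+\kappa\nu\sigma^{-2}(\tau-\tau_0).\tag{14}$$
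By a diagonal argument, we can choose finite $N_T$ so that (14) still holds for all rational parameters and all rational $(\tau,s)$.

Every subsequence has a further subsequence along which these countably many limits, and the limits of $n_T(\tau)/T$ at rational times, hold almost surely. Fix such an outcome. Since $V_T$ is concave in $s$ and monotone in $\tau$, the convergence in (14) is then locally uniform. The rest of the proof is deterministic.

*Step 2: a first contact point.* Fix $\epsilon\in(0,1)$ and a sign, and put
$$\Psi(\tau,s)=(1\pm\epsilon)\tau^{1/3}G(s)\pm\epsilon .$$
It is enough to show that $\pm(h_T-\Psi)<0$ on $[0,2]\times[0,1]$ for all large $T$.

Suppose this fails for infinitely many $T$. By right-continuity there is a first time $\tau_T$ at which $\pm(h_T-\Psi)\ge0$ at some point $s_T$. By (P3),
$$\pm(h_T-\Psi)\le T^{-1/3}\quad\text{on }[0,\tau_T]\times[0,1].\tag{15}$$
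Pass to a subsequence with $(\tau_T,s_T)\to(\tau_*,s_*)$. By (13), $\tau_*>0$ and $0<s_*<1$.

At this point, (5) gives $\Psi_\tau\Psi_{ss}^2=(1\pm\epsilon)^3\kappa p$. So we can choose rationals $\sigma,\nu>0$ such that, with $\beta=\kappa\nu/\sigma^2$,
$$\pm(|\Psi_{ss}|-\sigma)>0,\qquad\pm(\nu-p)>0,\qquad\pm(\Psi_\tau-\beta)>0$$
at $(\tau_*,s_*)$. Define
$$\Lambda(\tau,s)=\Psi(\tau_*,s_*)+\Psi_s(\tau_*,s_*)(s-s_*)-\tfrac\sigma2(s-s_*)^2+\beta(\tau-\tau_*).$$
Take a small interval $I\subset(0,1)$ centered at $s_*$ and a rational $\tau_0$ slightly below $\tau_*$. Then $\pm(\nu-p)>0$ on $I$. By Taylor's theorem, for some $c>0$,
$$\pm(\Lambda-\Psi)\ge c\big((s-s_*)^2+\tau_*-\tau\big)\quad\text{on }[\tau_0,\tau_*]\times I .$$
By continuity there is $\zeta>0$ such that, for large $T$, we have $\pm(\Lambda-\Psi)\ge3\zeta$ on
$$\partial_T=(\{\tau_0\}\times I)\cup([\tau_0,\tau_T]\times\partial I).$$

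*Step 3: contradiction.* Add an affine function of $s$ to $V_T$ so that its limit is $\Lambda\mp\zeta$. By (P2), it still evolves by the same updates. By (15), $\pm(V_T-h_T)\ge\zeta$ on $\partial_T$ for large $T$.

Call $h_T$ the lower process for the sign $+$, and call $V_T$ the lower process for the sign $-$. By the choice of $\nu$, every point located in $I$ that updates the lower process after time $\tau_0$ also updates the upper one.

The jumps of both processes tend to zero uniformly on $I$. For $h_T$ this follows from (P3), and for $V_T$ from uniform convergence to a continuous limit. Since $A_\eta H-H=\gamma^{-1}(P_\eta H-H)$, the gap $\zeta$ on $\partial_T$ ensures the endpoint hypothesis of Lemma 6 at every update of the lower process. Here we apply that lemma to the two processes multiplied by $T^{1/3}$. An update of the upper process alone only raises it.

Induction over the finitely many updates now gives $\pm(V_T-h_T)\ge0$ on $[\tau_0,\tau_T]\times I$. But at $(\tau_T,s_T)$,
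$$\pm(V_T-h_T)\le\pm(V_T-\Psi)\to-\zeta .$$
This contradiction proves Lemma 3. ∎
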